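\documentclass[11pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\op{\Delta}
\def\hbeta{\hat{\beta}}
\def\row{\mathrm{row}}
\def\nuli{\mathrm{nullity}}

\title{Short Proofs of the Error Bounds for Graph Trend Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the incoherence bound of Wang, Sharpnack, Smola and Tibshirani for graph trend filtering and the generalized lasso. Part of the noise is added to the signal, the rest is moved into the penalty, and the bound is read off the rewritten criterion. The same step proves their basic bound and their entropy bound. For the entropy bound, we also replace the appeal to chaining and peeling by a single approximation step. The statements are recovered in full, and the only probabilistic tools needed are Markov's inequality and union bounds over Gaussian tails.
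\end{abstract}

\section{Introduction}
\label{sec:intro}

Graph trend filtering (GTF) estimates a signal on the nodes of a graph by least squares, with an $\ell_1$ penalty on its discrete differences. It was proposed by \citet{gtf}, who established three general error bounds. We regard their Theorem 6, based on incoherence, as the main one: it yields their rates on grids, and later work on lattices builds on it \citep{ktf,eftf}. Their Theorem 3 is a more basic bound, and their Theorem 10 is a companion based on entropy. Our aim is to prove all three more simply. The argument has three features.

\begin{enumerate}
\item {\bf One identity:} all that we need to know about the estimator comes from expanding a square in its criterion.

\item {\bf An explicit split:} under incoherence, we write the noise in singular coordinates and bound the sizes of two Gaussian vectors. The correlation between the noise and the estimation error never has to be controlled.

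\item {\bf No chaining:} under the entropy condition, each point of the penalty ball is approximated once. Half of the remainder lies in the ball again, so the supremum of interest is bounded in terms of itself.
\end{enumerate}

For a first example, take the fused lasso on a chain of $n$ nodes, with penalty operator $(\op\beta)_j=\beta_{j+1}-\beta_j$, true signal $\beta_0$, and standard Gaussian noise $\epsilon$. Cut the chain into blocks of length $m$, let $a$ be the blockwise average of $\epsilon$, and put $z_j=\sum_{i\le j}(a_i-\epsilon_i)$. Then $\epsilon=a+\op^\top z$: the noise is a small vector, with $\E\|a\|_2^2=n/m$, plus the net inflow of a flow $z$ along the edges, with $\|z\|_\infty=O_\P(\sqrt{m\log n})$. Lemma \ref{lem:split} below says that once the tuning parameter $\lambda$ is at least $\|z\|_\infty$, the squared error is at most a constant times $\|a\|_2^2+\lambda\|\op\beta_0\|_1$. For bounded $\|\op\beta_0\|_1$, optimizing over $m$ gives the familiar average squared error $n^{-2/3}(\log n)^{1/3}$. The general theorems differ from this example in the choice of $a$ and $z$.

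Section \ref{sec:split} presents the splitting lemma and discusses earlier work. Section \ref{sec:bounds} states the error bounds, Section \ref{sec:discussion} gives a brief discussion, and the Appendix contains the proofs. We write $\row(X)$, $\nuli(X)$ and $X^\dag$ for the row space, null space dimension and pseudoinverse of a matrix $X$. The least number of closed Euclidean balls of radius $\delta$ that cover a set $S$ is denoted $N(\delta,S)$.

\section{Splitting the Noise}
\label{sec:split}

\subsection{Review: Graph Trend Filtering}

We observe $y=\beta_0+\epsilon\in\R^n$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$. Given a nonzero matrix $\op\in\R^{r\times n}$ and $\lambda\ge0$, the generalized lasso estimate \citep{genlasso} is
\begin{equation}
\label{eq:genlasso}
\hbeta=\argmin_{\beta\in\R^n}\;\frac12\|y-\beta\|_2^2+\lambda\|\op\beta\|_1 .
\end{equation}
For a graph with incidence matrix $D$ and Laplacian $L=D^\top D$, GTF of order $k$ takes $\op=L^{(k+1)/2}$ if $k$ is odd and $\op=DL^{k/2}$ if $k$ is even. As in \citet{gtf}, the theorems concern an arbitrary $\op$. In asymptotic statements $n\to\infty$ with $\sigma>0$ fixed, while $\op,\beta_0,\lambda$ may vary with $n$.

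\subsection{Moving Noise into the Penalty}

Suppose that $\epsilon=a+\op^\top z$. Up to a term that does not involve $\beta$, the criterion in \eqref{eq:genlasso} is then
\begin{equation}
\label{eq:identity}
\frac12\|\beta_0+a-\beta\|_2^2+\Big(\lambda\|\op\beta\|_1-z^\top\op\beta\Big).
\end{equation}
This is a denoising problem in which the noise is only $a$. Its penalty has been tilted, but remains nonnegative if $\|z\|_\infty\le\lambda$. A deterministic bound follows at once.

\begin{lemma}
\label{lem:split}
If $\epsilon=a+\op^\top z$ and $\|z\|_\infty\le\lambda$, then
\[
\|\hbeta-\beta_0\|_2^2\le4\|a\|_2^2+8\lambda\|\op\beta_0\|_1 .
\]
\end{lemma}

\subsection{Splitting versus the Basic Inequality}

To prove the incoherence bound, \citet{gtf} pass to an auxiliary estimator in $\row(\op)$ and derive a basic inequality for it. They bound a normalized Gaussian process uniformly over the penalty ball, apply that bound to a rescaled error vector, and solve the resulting quadratic inequality (their Lemma 5). Identity \eqref{eq:identity} replaces these steps. We keep their idea of cutting the spectrum at an index $i_0$, along with the two Gaussian estimates that go with it.

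For the entropy bound, they quote Lemma 3.5 of \citet{vdg}, which rests on chaining and peeling, and then argue in cases according to the penalty of the estimate (their Lemma 9). We prove the required process bound directly, and Lemma \ref{lem:split} removes the case analysis.

\subsection{Related Work}

The closest earlier argument is the projection method of \citet{dhl} for the lasso. In particular, the idea of counting a projection of the noise as signal appears in their Section 2. \citet[Theorem 2.2]{ovdg} extend the method to general analysis operators. This is the shortest earlier route we know to bounds of the incoherence type, and it gives oracle inequalities with better constants than ours. It still combines a basic inequality with a uniform bound on the noise process; see \citet[Section 6]{ovdgimage} for an account.

Lemma \ref{lem:split} is also related to Lemma 4.2 of \citet{oymak}, which uses optimality conditions to bound the error by the distance from the noise to the scaled subdifferential at $\beta_0$. Subtracting a linear function from a penalty is familiar from Bregman distance estimates \citep{burger}, and the constraint $\|z\|_\infty\le\lambda$ is that of the generalized lasso dual \citep{genlasso}. We claim no novelty for the type of inequality in the lemma, or for the rates.

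For entropy bounds, \citet{muro} analyze squared seminorm penalties using Gaussian concentration and Dudley's bound, and \citet{vanhandel} uses convexity to sharpen chaining. Our Lemma \ref{lem:onestep} combines three classical devices: farthest-point ordering \citep{gonzalez}, a union bound over a Gaussian sequence with weights $\sqrt{\log j}$ \citep[Section 2.4]{talagrand}, and the absorption step by which an operator norm is computed on a net \citep[Section 4.4]{vershynin}. We have not seen them combined for this purpose. None of the results cited here is assumed in our proofs.

\section{Error Bounds}
\label{sec:bounds}

\subsection{Bounds Based on Incoherence}

Fix a singular value decomposition $\op=\sum_{i=1}^q\xi_iu_iv_i^\top$, where $q$ is the rank of $\op$ and $0<\xi_1\le\ldots\le\xi_q$. The main result is the following.

\begin{theorem}[Theorem 6 of \citet{gtf}]
\label{thm:incoherence}
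Suppose that $\|u_i\|_\infty\le\mu/\sqrt n$ for all $i$, where $\mu\ge1$ is a constant. Choose $i_0\in\{1,\ldots,q\}$, and set
\[
M=\mu\sqrt{\frac1n\sum_{i=i_0+1}^q\frac1{\xi_i^2}} .
\]
If $\lambda\ge\sigma M\sqrt{2\log r}$ and $\lambda=\Theta(M\sqrt{\log r})$, then
\[
\frac{\|\hbeta-\beta_0\|_2^2}{n}=O_\P\left(\frac{\nuli(\op)}{n}+\frac{i_0}{n}+\frac{\mu}{n}\sqrt{\frac{\log r}{n}\sum_{i=i_0+1}^q\frac1{\xi_i^2}}\cdot\|\op\beta_0\|_1\right).
\]
\end{theorem}

The original statement leaves the lower bound on $\lambda$ implicit in the $\Theta$ notation, and its proof uses the slightly larger threshold $1.001\sigma M\sqrt{2\log 2r}$. The constant in our threshold cannot be lowered. To see this, let $n$ be a power of 2, let $\op$ be the identity with $u_i=v_i$ the normalized Hadamard basis, and take $\mu=i_0=1$ and $\beta_0=0$. The conclusion then reads $\|\hbeta\|_2=O_\P(1)$. But $\hbeta$ soft-thresholds $\epsilon$, so $\|\hbeta\|_2\ge\|\epsilon\|_\infty-\lambda$, which diverges in probability if $\lambda=c\sigma M\sqrt{2\log n}$ with $c<1$.

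Incoherence is used only to bound a variance, so the same proof gives more.

\begin{corollary}
\label{cor:general}
For any $\op$ and any $A\subseteq\{1,\ldots,q\}$, let $M_A^2=\max_{j\le r}\sum_{i\notin A}u_{ij}^2/\xi_i^2$. If $\lambda\ge\sigma M_A\sqrt{2\log r}$, then
\[
\|\hbeta-\beta_0\|_2^2=O_\P\big(\nuli(\op)+|A|+\lambda\|\op\beta_0\|_1\big).
\]
\end{corollary}

Since $\op^\dag=\sum_i\xi_i^{-1}v_iu_i^\top$, the number $M_\emptyset$ is the largest column norm of $\op^\dag$. Thus $A=\emptyset$ gives Theorem 3 of \citet{gtf}. A general $A$ covers the variant in which an exceptional set of singular vectors need not be incoherent \citep[Theorem 2]{ktf}.

\subsection{Bounds Based on Entropy}

The entropy theorem includes a bound on a weighted Gaussian process. We state this first, for any symmetric convex set.

\begin{lemma}
\label{lem:onestep}
Let $S\subseteq\R^n$ be compact, convex and symmetric about the origin, and contain a nonzero point. Suppose that $\log N(\delta,S)\le K^2\delta^{-w}$ for all $\delta>0$, where $K>0$ and $0<w<2$. Set $\alpha=1-w/2$ and
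\begin{equation}
\label{eq:Z}
Z=\sup_{x\in S\setminus\{0\}}\frac{\epsilon^\top x}{\|x\|_2^{\alpha}} .
\end{equation}
Then $\P(Z>4^{1/\alpha}\sigma Kt)\le2^{2-t^2/2}$ for all $t\ge2$.
\end{lemma}

Applying this to the unit ball of the penalty, and using the best possible split in Lemma \ref{lem:split}, gives the last result.

\begin{theorem}[Theorem 10 of \citet{gtf}]
\label{thm:entropy}
Let $S=\{x\in\row(\op):\|\op x\|_1\le1\}$. Suppose that for all large $n$,
\[
\log N(\delta,S)\le E\,(\sqrt n/\delta)^w\quad\text{for all }\delta>0,
\]
where $w<2$ is a constant and $E$ may vary with $n$. Then the supremum in \eqref{eq:Z} is $O_\P(\sqrt E\,n^{w/4})$. Moreover, the choice
\[
\lambda=\Theta\Big(E^{\frac1{1+w/2}}\,n^{\frac{w/2}{1+w/2}}\,\|\op\beta_0\|_1^{-\frac{1-w/2}{1+w/2}}\Big)
\]
gives
\[
\frac{\|\hbeta-\beta_0\|_2^2}{n}=O_\P\left(\frac{\nuli(\op)}{n}+E^{\frac1{1+w/2}}\,n^{-\frac1{1+w/2}}\,\|\op\beta_0\|_1^{\frac{w}{1+w/2}}\right).
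\]
\end{theorem}

Here the constants in $\Theta$ are arbitrary. As in the original, the formula for $\lambda$ presupposes $\op\beta_0\ne0$. The hypothesis forces $w>0$, because $S$ contains a segment.

\section{Discussion}
\label{sec:discussion}

The three bounds of \citet{gtf} all come from estimating one quantity, the distance from the noise to the set $\{\op^\top z:\|z\|_\infty\le\lambda\}$. Under incoherence, a nearby point of this set can be written down, and the simplification lies in the deterministic part of the proof. Under the entropy condition, the probabilistic part simplifies as well.

Lemma \ref{lem:onestep} does not supersede chaining in general. It needs convexity and symmetry, and its constant $4^{1/\alpha}$ grows faster as $w\to2$ than the one chaining provides. Neither point affects Theorem \ref{thm:entropy}, where $S$ is a norm ball and $w$ is fixed. We have not revisited the spectral and covering calculations that verify the hypotheses on particular graphs.

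\appendix
\section{Proofs of the Results}

\subsection{Proof of Lemma \ref{lem:split}}

Substituting $y-\beta=(\beta_0+a-\beta)+\op^\top z$ in \eqref{eq:genlasso} and expanding the square shows that $\hbeta$ minimizes \eqref{eq:identity}. As $\|z\|_\infty\le\lambda$, the term in parentheses there lies between $0$ and $2\lambda\|\op\beta\|_1$. Comparing the values at $\hbeta$ and $\beta_0$ therefore gives
\[
\|\hbeta-\beta_0-a\|_2^2\le\|a\|_2^2+4\lambda\|\op\beta_0\|_1 .
\]
Now use $\|\hbeta-\beta_0\|_2^2\le2\|\hbeta-\beta_0-a\|_2^2+2\|a\|_2^2$. \qed

\subsection{Proof of Theorem \ref{thm:incoherence}}

Set
\[
z=\sum_{i>i_0}\frac{v_i^\top\epsilon}{\xi_i}\,u_i,
\qquad
a=\epsilon-\op^\top z=\epsilon-\sum_{i>i_0}(v_i^\top\epsilon)\,v_i .
\]
The vector $a$ is the orthogonal projection of $\epsilon$ onto a subspace of dimension $\nuli(\op)+i_0$, so $\|a\|_2^2=O_\P(\nuli(\op)+i_0)$ by Markov's inequality. Each $z_j$ is a centered Gaussian with variance $\sigma^2\sum_{i>i_0}u_{ij}^2/\xi_i^2\le\sigma^2M^2$. A standard Gaussian $g$ satisfies $\P(|g|>s)\le e^{-s^2/2}/s$, so a union bound with $s=\sqrt{2\log r}$ gives
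\[
\P(\|z\|_\infty>\lambda)\le\frac1{\sqrt{2\log r}} .
\]
This tends to zero, because $1=\|u_1\|_2^2\le r\mu^2/n$ forces $r\to\infty$. Lemma \ref{lem:split} gives the result. \qed

\subsection{Proof of Corollary \ref{cor:general}}

For those $n$ with $r\ge n/2$, repeat the last proof with sums over $i\notin A$. The subspace has dimension $\nuli(\op)+|A|$, the variances are at most $\sigma^2M_A^2$, and $r\to\infty$. For those $n$ with $r<n/2$, we have $\nuli(\op)>n/2$, and Lemma \ref{lem:split} with $a=\epsilon$ and $z=0$ suffices. \qed

\subsection{Proof of Lemma \ref{lem:onestep}}

We have $Z\ge0$ by symmetry, and $Z\le\|\epsilon\|_2\max_{x\in S}\|x\|_2^{w/2}<\infty$. Let $p_1=0$, and for $j\ge2$ let $p_j$ be a point of $S$ farthest from $\{p_1,\ldots,p_{j-1}\}$. By the Gaussian tail bound, the event
\begin{equation}
\label{eq:event}
\epsilon^\top p_j\le\sigma t\,\|p_j\|_2\sqrt{\log j}\quad\text{for all }j\ge1
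\end{equation}
fails with probability at most $\sum_{j\ge2}j^{-t^2/2}\le2^{2-t^2/2}\sum_{j\ge2}j^{-2}\le2^{2-t^2/2}$. Assume that it holds.

Take a nonzero $x\in S$, and put $\delta=4^{-1/\alpha}\|x\|_2$. If $x$ is more than $2\delta$ from each of $p_1,\ldots,p_{j-1}$, then $p_1,\ldots,p_j$ are pairwise more than $2\delta$ apart, since $x$ was a candidate at every step; in that case $j\le N(\delta,S)$. Hence there is a first $j$ with $\|x-p_j\|_2\le2\delta$, and it satisfies
\[
\sqrt{\log j}\le K\delta^{-w/2}=K\delta^{\alpha-1},\qquad\|p_j\|_2\le2\|x\|_2 .
\]
The point $(x-p_j)/2$ has norm at most $\delta$, and lies in $S$ by convexity and symmetry. So by \eqref{eq:event} and the definition of $Z$,
\[
\epsilon^\top x=\epsilon^\top p_j+2\,\epsilon^\top\frac{x-p_j}2
\le2\sigma Kt\,\|x\|_2\,\delta^{\alpha-1}+2Z\delta^\alpha
=\frac{4^{1/\alpha}\sigma Kt+Z}{2}\,\|x\|_2^\alpha .
\]
Divide by $\|x\|_2^\alpha$ and take the supremum over $x$. As $Z$ is finite, we get $Z\le4^{1/\alpha}\sigma Kt$. \qed

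\subsection{Proof of Theorem \ref{thm:entropy}}

The set $S$ is the unit ball of a norm on $\row(\op)$. Lemma \ref{lem:onestep} with $K=\sqrt E\,n^{w/4}$ thus gives $Z=O_\P(K)$, which is the first claim.

Let $P$ be the orthogonal projection onto $\row(\op)$. Choose $z$ to minimize $\|P\epsilon-\op^\top z\|_2^2$ subject to $\|z\|_\infty\le\lambda$, and let $b=P\epsilon-\op^\top z\in\row(\op)$. First-order optimality says that $(z'-z)^\top\op b\le0$ whenever $\|z'\|_\infty\le\lambda$, that is, $z^\top\op b=\lambda\|\op b\|_1$. Hence
\[
T:=\epsilon^\top b=\|b\|_2^2+\lambda\|\op b\|_1 .
\]
If $b\ne0$, then $b/\|\op b\|_1\in S$, and \eqref{eq:Z} gives
\[
T\le Z\,\|b\|_2^\alpha\,\|\op b\|_1^{1-\alpha}\le Z\,T^{\alpha/2}(T/\lambda)^{1-\alpha}.
\]
It follows that $\|b\|_2^2\le T\le(Z^2/\lambda^w)^{1/\alpha}$, which is also true if $b=0$. Lemma \ref{lem:split}, applied with the orthogonal sum $a=(\epsilon-P\epsilon)+b$, now yields
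\[
\|\hbeta-\beta_0\|_2^2=O_\P\Big(\nuli(\op)+(K^2/\lambda^w)^{1/\alpha}+\lambda\|\op\beta_0\|_1\Big).
\]
The stated $\lambda$ has order $(K^2\|\op\beta_0\|_1^{-\alpha})^{1/(1+w/2)}$, so each of the last two terms has order $(K^2\|\op\beta_0\|_1^{w})^{1/(1+w/2)}$. Substitute $K^2=En^{w/2}$ and divide by $n$. \qed

\end{document}
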